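\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{insight}{Insight}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{The Limits of One-Shot Federated Learning:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot federated learning, each of $m$ machines draws $n$ smooth convex
losses on $[-1,1]^d$ and sends $B$ bits to a server, which must locate the
minimizer of the strongly convex expected loss. Salehkaleybar, Sharifnassab and
Golestani proved that, up to logarithmic factors, no estimator has error below
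$\max\big(n^{-1/2}(mB)^{-1/d},(mn)^{-1/2}\big)$. We give a short proof of this
theorem. We couple a machine's data across all candidate locations of the
minimizer so that at most $(2\sqrt n)^d$ different data sets occur on average,
and then count messages. The argument removes the logarithmic factors, improves
the first term by a further factor of order $d^3$, and holds for all $d,m,n,B$.
We also give a short proof that a variant of their estimator attains the bound
up to logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} Federated learning, Communication constraints,
Minimax lower bounds, Maximal coupling.

\section{Introduction}
When training data is spread over many devices and each device can send only one
short message, accuracy is limited by communication as well as by sample size.
In the basic model, $m$ machines each hold $n$ independent random convex losses
in $d$ variables and send $B$ bits apiece. From these bits a server forms an
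estimate $\hat\theta$ of the minimizer $\theta^*$ of the expected loss. For
losses with Lipschitz gradients and $B\ge d\log mn$, \citet{SSG21} showed that
the best achievable error is
\begin{equation}\label{eq:rate}
\tilde\Theta\left(\max\left(\frac1{\sqrt n\,(mB)^{1/d}},\ \frac1{\sqrt{mn}}\right)\right).
\end{equation}
The difficult part is the lower bound, and the main purpose of this paper is to
prove it simply.

\subsection{Background}

\subsubsection{Upper bounds}
\citet{ZDW12} analyzed the average of the local empirical minimizers under
stronger smoothness assumptions. For fixed $n$, its bias need not vanish as $m$
grows. \citet{SSG19} overcame this with a multi-resolution estimator, in which
machines report gradient differences on nested grids. Its extension to general
$B$, called MRE-C, attains \eqref{eq:rate} \citep[Section~4]{SSG21}.

\subsubsection{Lower bounds}
The only earlier proof of the lower bound in \eqref{eq:rate} that we know is the
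original one \citep[Theorem~1 and Appendices~B--F]{SSG21}.\footnote{Numbering,
constants and descriptions of proofs refer to the arXiv version of that paper.}
It hides many bits in small bumps on a quadratic, and moves the minimizer among
the bumps by a random linear tilt. It then amplifies the estimator's success
probability by repetition, shows that the likelihood ratios between nearby tilts
concentrate, and uses rejection sampling to turn signals generated under one
tilt into signals for any other. A union bound over a net of tilts recovers the
entire function, in contradiction with Fano's inequality.

A later paper of the same authors \citep{SSGnc} bounds the excess loss for
non-convex functions through a coin-identification problem. As they point out,
neither of the two results implies the other.

\subsubsection{Tools}
We take two ideas from \citet{SSG21}: the tilted quadratic with signed bumps,
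and the aim of making one collection of signals serve all tilts. Guessing hidden
bits one at a time and averaging is the method of \citet{Assouad83}. Our
counting step is the one-way communication bound for the index problem
\citep[see][]{KNR99}, which we obtain from the maximal inequality of
\citet{Massart00}. Couplings that give a whole family of distributions only a
few distinct outcomes are also known: \citet{Wilson00} built them for shift
families, for use in perfect sampling, and \citet{MS23} relate them to maximal
leakage. We have not seen them applied to the present problem.

\subsection{Our contributions}
We prove the lower bound from one coupling and one counting step. The coupling
runs the estimator under all tilts at once, with exactly the right distribution
in each run. The tilts therefore need not be close together, and there are no
likelihood ratios to control and no samples to reject. The counting step
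concerns only the average number of correctly guessed bits, so amplification,
the union bound and the recovery of the whole function all become unnecessary.
The logarithmic losses disappear with these steps, as Table~\ref{tab:compare}
shows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{SSG21} & Theorem~\ref{th:lower}\\ \hline
Coefficient of $n^{-1/2}(mB)^{-1/d}$ &
$\big(640\cdot50^{1/d}d^{2.5}\log^{2+3/d}(mn)\big)^{-1}$ &
$\sqrt d/(100\cdot13^{1/d})$\\ \hline
Coefficient of $(mn)^{-1/2}$ & $\sqrt d/5$ & $\sqrt d/5$\\ \hline
Range & large $mn$ & all $m,n$\\ \hline
\end{tabular}
\caption{The two lower bounds. Both hold with probability at least $1/3$, under
the same assumptions on the losses.}
\label{tab:compare}
\end{table}

To cover both halves of \eqref{eq:rate}, we also prove the upper bound, for a
variant of MRE-C that is easier to analyze.

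\subsection{Outline}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lower}
and~\ref{sec:upper} state the lower and upper bounds, and
Section~\ref{sec:discussion} describes what they leave open.
Appendices~\ref{app:prelim}--\ref{app:coupling} contain the complete proof of
the lower bound. The upper bound is proved independently in
Appendix~\ref{app:upper}.

\section{Problem Definition}\label{sec:model}
Write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and
$\log$ for the base-two logarithm. Let $\F$ be the class of convex
differentiable functions $f$ on $[-1,1]^d$ such that $|f|\le\sqrt d$,
$\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz. For a distribution $P$ of
losses, put $F(\theta)=\E_{f\sim P}[f(\theta)]$. Fix $\lambda>0$. We call $P$
\emph{admissible} if it meets the following two conditions, which together are
those of \citet{SSG21}.

\begin{assumption}[Regularity]
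$P$ is supported on $\F$, and $\nabla F$ vanishes at a point
$\theta^*\in(-1,1)^d$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
For all $\theta,\theta'\in[-1,1]^d$,
\[
F(\theta')\ge F(\theta)+\nabla F(\theta)^T(\theta'-\theta)+\lambda\|\theta'-\theta\|^2 .
\]
\end{assumption}

Machine $i\in\{1,\dots,m\}$ holds losses $f^i_1,\dots,f^i_n$, and all $mn$
losses are independent draws from $P$. An \emph{estimator} consists of rules
\[
Y^i=\phi_i(f^i_1,\dots,f^i_n,R)\in\{0,1\}^B,\qquad
\hat\theta=\phi_0(Y^1,\dots,Y^m,R),
\]
where $R$ is a random seed independent of the data. The lower bound thus allows
the machines to follow different rules and to share randomness. The estimator of
Section~\ref{sec:upper} needs neither.

\section{Main Lower Bound}\label{sec:lower}
The following statement contains Theorem~1 of \citet{SSG21}, including its
explicit constants.

\begin{theorem}\label{th:lower}
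Let $d,m,n,B$ be positive integers and let $\lambda\le1/(10\sqrt d)$. For every
estimator there is an admissible $P$ under which, with probability at least
$1/3$,
\begin{equation}\label{eq:lower}
\|\hat\theta-\theta^*\|\ \ge\
\max\left(\frac{\sqrt d}{100\sqrt n\,(13mB)^{1/d}},\ \frac{\sqrt d}{5\sqrt{mn}}\right).
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:lower}. The idea is to place about
$\epsilon^{-d}$ bumps on a quadratic, each carrying one bit. Every sample shows
all the bumps, and its quadratic is centered at a random vertex of the cube with
mean $v$. The minimizer of $F$ then lies in the bump at $v$, and finding it to
within $\epsilon\sqrt d$ reveals that bump's bit. So the machines know every
bit, but have only noisy information about which one the server needs.

Now let one coordinate of $v$ sweep across $[-1/2,1/2]$. The law of $n$ coin
flips with that mean travels a total variation distance of only $O(\sqrt n)$. We
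can therefore generate the flips so that the whole sequence changes only
$O(\sqrt n)$ times during the sweep. The $d$ coordinates can be treated
independently.

\begin{insight}
A machine's data can be coupled across all $v$ so that it sees at most
$(2\sqrt n)^d$ different data sets on average. Hence the server's answers for
all $v$ together are determined by at most $(2\sqrt n)^d\,mB$ bits on average.
\end{insight}

If the estimator is accurate, these answers predict most of the hidden bits.
This forces $\epsilon^{-d}\lesssim(2\sqrt n)^d\,mB$, which gives the first term
of \eqref{eq:lower}. The second term comes from the usual two-point argument.
Bounds on moments follow at once.

\begin{corollary}
For the distribution in Theorem~\ref{th:lower} and every $p>0$, we have
$\E\|\hat\theta-\theta^*\|^p\ge\beta^p/3$, where $\beta$ is the right side of
\eqref{eq:lower}.
\end{corollary}

\section{An Estimator and its Error Upper Bound}\label{sec:upper}
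We keep the nested grids, gradient differences and level probabilities of MRE-C.
We change the server's rule to a single importance-weighted sum, as in
randomized multilevel Monte Carlo \citep{RG15}, and use the standard unbiased
rounding to signs. Sample splitting, voting and the removal of duplicates are
then not needed.

Suppose that $mn\ge576$ and $B\ge d\log mn$, and put
\[
L=\log mn,\quad \rho=\max\big((mB)^{-1/d},m^{-1/2}\big),\quad
K=\lceil\sqrt n/L\rceil,\quad w=2/K,\quad \gamma=3\sqrt d\,w .
\]
Let $t$ be the largest integer with $2^t\le\max\big(1,L^{-5/2}/\rho\big)$.
Partition $[-1,1]^d$ into $K^d$ cubes of side $w$, the \emph{cells} of level
$0$. For $l=1,\dots,t$, obtain the cells of level $l$ by splitting each cell of
level $l-1$ into $2^d$ equal children. Write $c_Q$ for the center of a cell $Q$.

Machine $i$ computes $g_i=\frac1n\sum_j\nabla f^i_j$ and a minimizer $z_i$ of
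$\|g_i\|$. It sends $b=\lfloor B/(dL)\rfloor$ triples $(H_i,Q,\sigma)$, drawn
independently given its data.
\begin{itemize}
\item Part $H_i$ is the level-$0$ cell containing $z_i$. Let $A_i$ be the union
of the at most $3^d$ level-$0$ cells that equal or touch $H_i$.
\item Part $Q$ is a random cell inside $A_i$. Each such cell of level $l$ has
probability $4^{-l}/Z_i$, where $Z_i$ is the normalizing constant.
\item Part $\sigma\in\{\pm1\}^d$ has mean $2^l\Delta_i(Q)/\gamma$, with entries
clipped to $[-1,1]$ if necessary. Here $\Delta_i(Q)=g_i(c_Q)$ if $l=0$, and
otherwise $\Delta_i(Q)=g_i(c_Q)-g_i(c_{Q'})$, where $Q'$ is the parent of $Q$.
\end{itemize}
Since $K\le\sqrt n$ and $2^t\le\sqrt m$, there are at most
$2(6K2^t)^d\le(mn)^d/2$ possible triples. Each fits in $\lfloor dL\rfloor$ bits,
so the budget is respected.

The server recovers $A_i$ and $Z_i$ from $H_i$ and forms
\begin{equation}\label{eq:ghat}
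\hat g(\theta)=\frac1{mb}\sum_{\text{received }(H_i,Q,\sigma)}
\gamma Z_i\,2^{l(Q)}\,\sigma\,\mathbb{I}\{\theta\in Q\},
\end{equation}
where $l(Q)$ is the level of $Q$. It outputs a minimizer $\hat\theta$ of
$\|\hat g\|$ over $A=\bigcap_iA_i$, or $0$ if $A$ is empty.

\begin{theorem}\label{th:upper}
There are $C,c>0$, depending only on $d$ and $\lambda$, such that for $mn\ge C$,
$B\ge d\log mn$ and every admissible $P$, this estimator satisfies
\[
\Pr\left(\|\hat\theta-\theta^*\|>C\log^{7/2}(mn)\,
\max\left(\frac1{\sqrt n\,(mB)^{1/d}},\ \frac1{\sqrt{mn}}\right)\right)
\le e^{-c\log^2(mn)} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, conditions on the data and applies
Bernstein's inequality to \eqref{eq:ghat}. The guarantee for MRE-C in
\citet{SSG21} has a failure probability of the same form and a factor
$\log^4(mn)$. For fixed $d,\lambda$ and large $mn$, the present estimator
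therefore meets that guarantee too.

\section{Discussion}\label{sec:discussion}
The proof reads the rate $n^{-1/2}(mB)^{-1/d}$ as $(n^{d/2}mB)^{-1/d}$. What the
machines learn about the location of the minimizer is worth at most a factor
$(2\sqrt n)^d$ in the communication budget, however they use it.

For fixed $d,\lambda$ and $B\ge d\log mn$, a polylogarithmic gap remains between
Theorems~\ref{th:lower} and~\ref{th:upper}, and we have not tried to close it.
For constant $B$, Theorem~\ref{th:lower} is valid but need not be tight:
\citet[Section~5]{SSG21} give a constant lower bound when $n=1$. Finally, our
bumps have discontinuous Hessians, so the argument does not settle their
question about losses with Lipschitz second derivatives.

\appendix
\section*{Appendices}

\section{Preliminaries}\label{app:prelim}
Let $\mu_a$ be the law of a random sign with mean $a$, and $\mu_a^N$ the law of
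$N$ independent such signs. For a vector $v$, let
$\mu_v=\mu_{v_1}\times\dots\times\mu_{v_d}$. We use three standard estimates.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] If $a,a'\in[-1/2,1/2]$, then
$\TV(\mu_a^N,\mu_{a'}^N)\le\frac56\sqrt N\,|a-a'|$.
\item[(b)] If $S$ is uniform on $\{\pm1\}^k$ and $T\subseteq\{\pm1\}^k$ is
nonempty, then $\E\max_{y\in T}\langle S,y\rangle\le\sqrt{2k\ln|T|}$.
\item[(c)] A ball of radius $u\sqrt d$ in $\R^d$ has volume at most
$(u\sqrt{2\pi e})^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $\ln x\le x-1$ we get
$\mathrm{KL}(\mu_a\|\mu_{a'})\le(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. Divergence
adds over independent coordinates, so Pinsker's inequality
$\TV\le\sqrt{\mathrm{KL}/2}$ \citep[see][]{BLM13} gives the claim with the
constant $\sqrt{2/3}<5/6$.

(b) For $u>0$, Jensen's inequality gives
$\exp(u\,\E\max_y\langle S,y\rangle)\le|T|\cosh^ku\le|T|e^{ku^2/2}$. Take
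logarithms and optimize over $u$.

(c) By scaling, assume $u=1$. The standard Gaussian density is at least
$(2\pi e)^{-d/2}$ on the ball $\|x\|\le\sqrt d$, and its integral is $1$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
It suffices to prove the two bounds in \eqref{eq:lower} separately, since we can
then use the distribution that belongs to the larger one.

\subsection{Two lemmas}
The first lemma supplies losses whose minimizer reveals a chosen bit. Note that
the functions do not depend on $v$; only their probabilities do.

\begin{lemma}\label{lem:losses}
Let $0<\epsilon<1/3$ and $\lambda\le1/(10\sqrt d)$. Let $V\subset[-1/2,1/2]^d$
have pairwise distances at least $12\epsilon\sqrt d$. There are functions
$f_{s,x}$, indexed by $s\in\{\pm1\}^V$ and $x\in\{\pm1\}^d$, such that for every
$s$ and every $v\in V$, the law $P_{s,v}$ of $f_{s,x}$ with $x\sim\mu_v$ is
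admissible and has minimizer
\begin{equation}\label{eq:minimizer}
\theta^*=v+\big(\tfrac12-s_v\big)\epsilon\one .
\end{equation}
\end{lemma}

The second lemma is the coupling.

\begin{lemma}\label{lem:coupling}
For every finite $V\subset[-1/2,1/2]^d$ there are jointly distributed
$n\times d$ sign matrices $(X^v)_{v\in V}$ such that each $X^v$ has independent
rows with law $\mu_v$, and the expected number of distinct matrices among them
is at most $(2\sqrt n)^d$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:losses} and~\ref{app:coupling}.

\subsection{Proof of the $n^{-1/2}(mB)^{-1/d}$ bound}
Put $\epsilon=1/\big(100\sqrt n\,(13mB)^{1/d}\big)$. Let $V$ be a maximal subset
of $[-1/2,1/2]^d$ with pairwise distances at least $12\epsilon\sqrt d$, and let
$k=|V|$. The balls of that radius around the points of $V$ cover a cube of
volume $1$. Since $12\sqrt{2\pi e}<50$, Lemma~\ref{lem:standard}(c) gives
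\begin{equation}\label{eq:k}
k\ge(50\epsilon)^{-d}=13\,mB\,(2\sqrt n)^d .
\end{equation}

Independently draw a uniform $S\in\{\pm1\}^V$, the seed $R$, and, for each
machine $i$, a copy $(X^{i,v})_{v\in V}$ of the family in
Lemma~\ref{lem:coupling}. Let $D_i$ be the number of distinct matrices in the
$i$th copy. Then $D=\sum_iD_i$ has $\E D\le m(2\sqrt n)^d$.

Run the estimator once for each $v\in V$, always with seed $R$. In run $v$, give
machine $i$ the $n$ losses $f_{S,x}$, where $x$ runs through the rows of
$X^{i,v}$. Conditional on $S=s$, run $v$ is distributed exactly as the estimator
under $P_{s,v}$. Let $\hat S_v$ be the sign $\sigma$ for which
$v+(\frac12-\sigma)\epsilon\one$ is closer to the output of run $v$, with ties
resolved as $+1$. These two points are $2\epsilon\sqrt d$ apart, so by
\eqref{eq:minimizer},
\begin{equation}\label{eq:decode}
\hat S_v\ne S_v\quad\Longrightarrow\quad
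\text{run $v$ has error at least }\epsilon\sqrt d .
\end{equation}

Fix $R$ and all the matrices, so that only $S$ is random. If
$X^{i,v}=X^{i,v'}$, then machine $i$ sends the same signal in runs $v$ and $v'$,
whatever $S$ is. The vector $\hat S$ is therefore a function of $D$ signals, and
takes at most $2^{BD}$ values as $S$ varies. Apply Lemma~\ref{lem:standard}(b)
to this set of values, and average over $R$ and the matrices. By Jensen's
inequality and \eqref{eq:k},
\[
k-2\sum_{v\in V}\Pr(\hat S_v\ne S_v)=\E\langle S,\hat S\rangle
\le\sqrt{2kB\,\E[D]\ln2}\le k\sqrt{\frac{2\ln2}{13}}<\frac k3 .
\]
Hence $\Pr(\hat S_v\ne S_v\mid S=s)>1/3$ for some $v$ and $s$. By
\eqref{eq:decode}, the error under $P_{s,v}$ is at least $\epsilon\sqrt d$ with
probability greater than $1/3$.

\subsection{Proof of the $(mn)^{-1/2}$ bound}
Consider the loss $\|\theta-\xi\one\|^2/(5\sqrt d)$ with $\xi\sim\mu_a$, for the
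two values $a=\pm1/(5\sqrt{mn})$. This loss is at most $4\sqrt d/5$, its
gradient has norm at most $4/5$, and its Hessian is $2I/(5\sqrt d)$. So both
distributions are admissible, with $\theta^*=a\one$. The open balls of radius
$\sqrt d/(5\sqrt{mn})$ around the two minimizers are disjoint. By
Lemma~\ref{lem:standard}(a) with $N=mn$, the two laws of the data, and hence of
$\hat\theta$, are within total variation distance
$\frac56\cdot\frac25=\frac13$. The two probabilities that $\hat\theta$ lands in
the correct ball thus sum to at most $4/3$, and one of them is at most $2/3$.
\qed

\section{Proof of Lemma~\ref{lem:losses}}\label{app:losses}
Put $r=3\epsilon\sqrt d<\sqrt d$. Define a tent function and a radial bump by
\[
\tau(u)=\max\big(0,\min(u,2r-u)\big),\qquad
\psi(z)=-\int_{\|z\|}^\infty\tau(u)\,du .
\]
The bump is continuously differentiable, with $|\psi|\le r^2$ and
$\|\nabla\psi\|\le r$. It vanishes for $\|z\|\ge2r$, and $\nabla\psi(z)=z$ for
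$\|z\|\le r$. For $r<\|z\|<2r$, its Hessian has radial eigenvalue $-1$ and
tangential eigenvalues $\tau(\|z\|)/\|z\|\in[0,1]$. Set
\[
p_v=v-\tfrac32\epsilon\one,\qquad
h_s(\theta)=\sum_{v\in V}s_v\,\psi(\theta-p_v),\qquad
f_{s,x}(\theta)=\frac{\|\theta-x\|^2+h_s(\theta)}{5\sqrt d}.
\]
The centers $p_v$ are at least $4r$ apart, so at each point at most one bump is
nonzero. On $[-1,1]^d$ we have $\|\theta-x\|\le2\sqrt d$, and therefore
\[
|f_{s,x}|\le\frac{4d+r^2}{5\sqrt d}\le\sqrt d,\qquad
\|\nabla f_{s,x}\|\le\frac{4\sqrt d+r}{5\sqrt d}\le1,\qquad
\frac{I}{5\sqrt d}\preceq\nabla^2f_{s,x}\preceq\frac{3I}{5\sqrt d}.
\]
The Hessian bounds hold off finitely many spheres, which any segment meets in
finitely many points. Integrating along segments shows that $f_{s,x}\in\F$, and
that $f_{s,x}$ satisfies the inequality of Assumption~\ref{ass:convex} with
$\lambda=1/(10\sqrt d)$. Hence so does $F$.

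Under $P_{s,v}$, for $\|\theta-p_v\|\le r$,
\[
5\sqrt d\;\nabla F(\theta)=2(\theta-v)+s_v(\theta-p_v).
\]
The point \eqref{eq:minimizer} equals $p_v+(2-s_v)\epsilon\one$, so it lies in
this ball. It also lies in $(-1,1)^d$, because $\epsilon<1/3$. At that point the
right side is $\big((1-2s_v)+(2s_v-1)\big)\epsilon\one=0$. \qed

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
Any two laws $\mu,\nu$ on a finite set have a \emph{maximal coupling}, in which
the two outcomes differ with probability $\TV(\mu,\nu)$
\citep[Proposition~4.7]{LP17}. Let $a_1<\dots<a_q$ be the numbers that occur as
coordinates of points of $V$. Draw $W(a_1)\sim\mu_{a_1}^n$. Then successively
draw $W(a_{j+1})$ given $W(a_j)$ according to a maximal coupling of
$\mu_{a_j}^n$ and $\mu_{a_{j+1}}^n$. Each $W(a_j)$ has law $\mu_{a_j}^n$. By
Lemma~\ref{lem:standard}(a), the expected number of distinct vectors in this
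sequence is at most
\[
1+\sum_{j<q}\Pr\big(W(a_{j+1})\ne W(a_j)\big)
\le1+\tfrac56\sqrt n\,(a_q-a_1)\le2\sqrt n .
\]
Take $d$ independent copies $W_1,\dots,W_d$ of the sequence, and let $X^v$ have
columns $W_1(v_1),\dots,W_d(v_d)$. Then $X^v$ has the required law. The number
of distinct matrices is at most the product of $d$ independent counts, each with
mean at most $2\sqrt n$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Implied constants depend only on $d$ and $\lambda$, and $mn$ is taken large. We
use two inequalities for a sum of independent variables \citep[Chapter~2]{BLM13}.
If there are $N$ terms, each at most $M$ in absolute value, then the sum differs
from its mean by more than $u$ with probability at most $2\exp(-u^2/(2NM^2))$
(Hoeffding). If moreover the sum has variance at most $\nu$, this probability is
at most $2\exp\big(-u^2/(2\nu+4Mu/3)\big)$ (Bernstein).

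We also use the following observation. Suppose that $\|g-\nabla F\|\le\alpha$ on
a set containing $\theta^*$, and that $z$ minimizes $\|g\|$ on this set. Then
Assumption~\ref{ass:convex} gives
\begin{equation}\label{eq:zero}
2\lambda\|z-\theta^*\|\le\|\nabla F(z)\|\le\|g(z)\|+\alpha
\le\|g(\theta^*)\|+\alpha\le2\alpha .
\end{equation}

\paragraph{The data.}
Let $\bar g=\frac1m\sum_ig_i$. With probability $1-e^{-\Omega(L^2)}$, throughout
the cube,
\begin{equation}\label{eq:good}
\|g_i-\nabla F\|\le\frac{\lambda L}{\sqrt n}\quad\text{for all }i,
\qquad\|\bar g-\nabla F\|\le\frac{\lambda L}{\sqrt{mn}} .
\end{equation}
Indeed, let $g$ be an average of $N\in\{n,mn\}$ sample gradients, and take an
$N^{-1/2}$-net of the cube with $O(N^{d/2})$ points. By Hoeffding's inequality
in each coordinate, $\|g-\nabla F\|\le\lambda L/(2\sqrt N)$ at a given net
point, except with probability $2de^{-\lambda^2L^2/(8d)}$. Moving off the net
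adds at most $2/\sqrt N\le\lambda L/(2\sqrt N)$. A union bound over $2^{O(L)}$
events proves \eqref{eq:good}. From now on, fix data satisfying \eqref{eq:good}.

By \eqref{eq:zero}, $\|z_i-\theta^*\|\le L/\sqrt n$. Either $K=1$ or
$w>L/\sqrt n$, and in both cases $\theta^*\in A$. Since $\nabla F$ is
$1$-Lipschitz, $\lambda\le1/2$, and so
$\|g_i(z_i)\|\le\|g_i(\theta^*)\|\le\min(1,L/\sqrt n)\le w$. A level-$0$ cell
$Q\subseteq A_i$ thus has $\|\Delta_i(Q)\|\le w+\frac32\sqrt d\,w\le\gamma$. At
levels $l\ge1$, the Lipschitz bound gives $\|\Delta_i(Q)\|\le2^{-l}\gamma$.
Hence no clipping occurs.

Put $\eta=2^{-t}w$, so that $\eta\le4L^{7/2}\rho/\sqrt n$. If $t=0$ we are done,
because $\hat\theta$ and $\theta^*$ both lie in $A_1$, whose diameter is at most
$3\sqrt d\,\eta$.

\paragraph{The signals.}
Let $t\ge1$. Then $2^t\le L^{-5/2}/\rho$, which gives
$\max(4^t,2^{dt})\le mB/L^5$. Using also $t+1\le L$ and $B\le2dLb$, we get
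\begin{equation}\label{eq:Z}
Z_i\le3^d\sum_{l=0}^t2^{(d-2)l}\le3^d(t+1)\,4^{-t}\max(4^t,2^{dt})
=O\big(mb\,4^{-t}/L^3\big).
\end{equation}
Fix $\theta\in A$, and let $Q_0\supset\dots\supset Q_t$ be the cells containing
it. A summand of \eqref{eq:ghat} from machine $i$ has mean
$\sum_l\Delta_i(Q_l)=g_i(c_{Q_t})$. Each of its coordinates has second moment
$(t+1)\gamma^2Z_i$ and absolute value at most $\gamma Z_i2^t$. So
$\hat g(\theta)$ has mean $\bar g(c_{Q_t})$, and by \eqref{eq:Z} each of its
coordinates is a sum of independent terms of size $O(\eta/L^3)$ with total
variance $O(\eta^2/L^2)$. By Bernstein's inequality, such a coordinate is within
$\eta$ of its mean except with probability $e^{-\Omega(L^2)}$.

The function $\hat g$ is constant on each of the $2^{O(L)}$ cells of level $t$.
By a union bound, with probability $1-e^{-\Omega(L^2)}$, every $\theta\in A$
satisfies
\[
\|\hat g(\theta)-\nabla F(\theta)\|
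\le\sqrt d\,\eta+\|c_{Q_t}-\theta\|+\frac{\lambda L}{\sqrt{mn}}
=O\big(L^{7/2}\rho/\sqrt n\big),
\]
where we used $\|c_{Q_t}-\theta\|\le\sqrt d\,\eta$ and $\rho\ge m^{-1/2}$.
Applying \eqref{eq:zero} to $\hat g$ on $A$ proves the theorem. \qed

\end{document}
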